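# Distribution-Free Submatrix Detection with an Arbitrary Permutation Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scan statistic for an elevated submatrix attains the same detection threshold whether it is calibrated by permuting all entries or by permuting within rows. We ask which groups of permutations share this threshold. For normal noise and a randomly located sparse submatrix with comparable sides, we give a necessary and sufficient condition that covers every group. The outcome is all or nothing. Either the scan loses no power to first order, or no $p$-value that is valid under the group tends to zero at any constant multiple of the threshold. We also find the exact order of the number of entries that must be moved, which is a vanishing fraction of the matrix. For general exponential families and unknown submatrix size, we show that the Bonferroni permutation test keeps its threshold under a large class of groups, including swaps within matched pairs.

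## 1 Introduction

A gene expression study produces a matrix with one row per gene and one column per sample. A bi-clustering algorithm run on that matrix will always return something. A standard way to judge the output is to shuffle the entries, repeat the search, and compare.

Which shuffles are legitimate depends on the design. Different genes are seldom comparable, and samples may come in batches or in matched pairs. Restricting the shuffles weakens the assumptions on the noise. It also lets more of the signal survive and inflate the reference distribution. This paper determines what such a restriction costs.

### 1.1 Permutation groups in submatrix detection

We observe an $M\times N$ matrix $\mathbf X$ and call the elements of $[M]\times[N]$ *cells*. For a set $U$ of cells, $\mathbf X(U)$ is the sum of the entries in $U$, and $\mathbf 1_U$ is the indicator matrix of $U$. Let $\mathbb S_{m,n}$ be the class of *rectangles* $I\times J$ with $|I|=m$ and $|J|=n$. The scan statistic is
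$$\mathrm{scan}_{m,n}(\mathbf X)=\max_{S\in\mathbb S_{m,n}}\mathbf X(S).$$

Let $G$ be a group of permutations of the cells. The matrix $\pi\mathbf X$ is obtained by moving the entry in each cell $\omega$ to the cell $\pi\omega$. With $\pi$ uniform on $G$, define
$$\mathfrak P^G_{m,n}(\mathbf X)=\mathbb P_\pi\big(\mathrm{scan}_{m,n}(\pi\mathbf X)\ge \mathrm{scan}_{m,n}(\mathbf X)\big).\tag{1}$$
When the size is unknown, one takes a set $\mathcal N$ of sizes and uses
$$\mathfrak P^G_{\mathcal N}(\mathbf X)=\min\Big(1,\ |\mathcal N|\min_{(s,t)\in\mathcal N}\mathfrak P^G_{s,t}(\mathbf X)\Big).\tag{2}$$
Both are valid $p$-values whenever the null law of $\mathbf X$ is invariant under $G$.

Arias-Castro and Liu (2017) studied (1), and Liu and Guo (2018) studied (2), for two groups: the within-row permutations $\Pi_1$ and the full symmetric group $\Pi_2$. Although the groups are very different, they found the same threshold for both. We ask which other groups attain it.

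**Contribution 1.** We show that the Bonferroni test (2) attains this threshold whenever almost every permutation leaves a fixed fraction of the elevated entries outside each $m\times n$ rectangle. The fraction can be arbitrarily small, and it does not enter the threshold. For $\Pi_1$ and $\Pi_2$, the result removes three side conditions from the earlier theorems.

**Contribution 2.** In the normal model, with a randomly located submatrix whose sides are comparable, we characterize the groups for which (1) attains the threshold. When the condition fails, every other statistic fails too, even with $m$, $n$ and the signal strength known. As a consequence, a group attaining the threshold while moving at most $r$ entries exists if and only if
$$r\gg \frac{MN}{m\log(M/m)+n\log(N/n)}.$$

### 1.2 More related work

The parametric detection boundary is due to Butucea and Ingster (2013). Knight and Chhor (2026) give minimax rates for all shapes, and Goswami and Mukherjee (2026) give sharp asymptotics for the risk. These results concern a known noise model. Permutation scans over intervals were analyzed by Arias-Castro, Castro, Tánczos and Wang (2018).

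Another line of work concerns the choice of group. Dobriban (2022) gives sufficient conditions for consistency with general groups and subadditive statistics. Koning and Hemerik (2022) and Koning (2023) measure how much signal a subgroup leaks into the reference distribution in location models, and they select subgroups with small leak. Our defect (Definition 1) is an analogue of their measure. Kim and Kim (2026) characterize optimal power through marginal and pairwise assignment probabilities, and Li, Zhou and Zhang (2026) design groups for linear models. To our knowledge, the sharp submatrix threshold has not been established beyond $\Pi_1$ and $\Pi_2$, and no condition on the group was known to be necessary and sufficient for it.

Our necessity proof compares the alternative with its average over the group, an idea of Lehmann and Stein (1949). Lemma 2 is a union bound over overlaps, of the kind used for approximate recovery (see Hajek, Wu and Xu, 2017).

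### 1.3 Content

Section 2 sets up the model and recalls the known results. Section 3 treats the Bonferroni test under a general group. Section 4 gives the characterization and its consequences. Section 5 contains the proofs.

## 2 The detection boundaries

Let $\nu$ have mean $0$ and variance $1$, and suppose that $\psi(\theta)=\log\int e^{\theta x}\nu(dx)$ is finite for some $\theta>0$. Let $\theta_*$ be the supremum of such $\theta$. For $0\le\theta<\theta_*$, let $f_\theta$ be the law with density $e^{\theta x-\psi(\theta)}$ with respect to $\nu$. These laws increase stochastically with $\theta$.

Under the alternative the entries are independent, and there is a rectangle $S\in\mathbb S_{m,n}$ such that $X_{ij}\sim f_{\theta_{ij}}$ with $\theta_{ij}\ge\theta_\ddagger$ on $S$, and $X_{ij}\sim\nu$ off $S$. All objects, including $G$, may vary with the dimensions. We always assume
$$M,N,m,n\to\infty,\qquad m=o(M),\qquad n=o(N),\qquad \log(MN)=o(m\wedge n).\tag{3}$$
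Put
$$\Lambda=m\log\frac Mm+n\log\frac Nn,\qquad \theta_c=\sqrt{\frac{2\Lambda}{mn}}.$$
By (3), $\theta_c\to0$ and $m+n=o(\Lambda)$. The signal is above the threshold when
$$\liminf \theta_\ddagger/\theta_c>1.\tag{4}$$

**Theorem 1** (Butucea and Ingster, 2013). *Let $\nu$ be standard normal and known. Under (4), the scan test has limiting power $1$. Suppose instead that $m\asymp n$, $\log(M/m)\asymp\log(N/n)$, $\theta_\ddagger mn/\sqrt{MN}\to0$ and $\limsup\theta_\ddagger/\theta_c<1$. Then every test of level $\alpha$ has limiting worst-case power at most $\alpha$.*

The *approximation net* of Liu and Guo consists of the sizes in $[M]\times[N]$ whose coordinates have at most $k_M$ and $k_N$ significant binary digits, where $k_M,k_N\to\infty$. From now on, $\mathcal N$ is the true size $\{(m,n)\}$, or all of $[M]\times[N]$, or this net.

**Theorem 2** (Arias-Castro and Liu, 2017; Liu and Guo, 2018). *Let $G$ be $\Pi_1$ or $\Pi_2$. Assume (4) and the following:*

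1. *$\log^3(M\vee N)=o(m\wedge n)$;*
2. *the support of $\nu$ is bounded above, or $\max\theta_{ij}\le\bar\theta$ for a fixed $\bar\theta<\theta_*$;*
3. *if $G=\Pi_1$, then $\psi(\theta)<\infty$ for some $\theta<0$.*

*Then $\mathfrak P^G_{\mathcal N}(\mathbf X)\to0$ in probability.*

## 3 Bonferroni test under a general group

We measure the effect of a permutation by how much it lowers the scan of the noiseless signal.

**Definition 1.** The *defect* of a set $W$ of $mn$ cells is
$$D(W)=mn-\mathrm{scan}_{m,n}(\mathbf 1_W)=\min_{S'\in\mathbb S_{m,n}}|S'\setminus W|.$$

Suppose $\mathbf X=\mathbf Z+\theta\mathbf 1_S$ with standard normal noise $\mathbf Z$, and $D(\pi S)=\delta mn$. Subadditivity bounds the permuted scan by about $\theta_cmn+(1-\delta)\theta mn$. This is below $\theta mn$ only if $\theta>\theta_c/\delta$, which suggests a loss by the factor $1/\delta$. In fact there is no loss.

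**Theorem 3.** *Assume (3) and (4), with $S$ at any location. Suppose that for some fixed $\delta>0$,*
$$|\mathcal N|\;\mathbb P_\pi\big(D(\pi S)<\delta mn\big)\to0.$$
*Then $\mathfrak P^G_{\mathcal N}(\mathbf X)\to0$ in probability.*

Many designs partition the cells into strata and permute freely within each stratum. The null hypothesis then allows a different unknown law in every stratum. Call a stratum *saturated* if more than half of its cells lie in $S$.

**Corollary 1.** *Assume (3) and (4), and let $G$ consist of all permutations within strata. If the saturated strata contain at most $(1-\delta)mn$ cells in total, for a fixed $\delta>0$, then $\mathfrak P^G_{\mathcal N}(\mathbf X)\to0$ in probability.*

For $\Pi_1$ and $\Pi_2$ no stratum is saturated, so conditions 1–3 of Theorem 2 can all be dropped. Arias-Castro and Liu (2017) had noted that they could not remove condition 2.

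As another example, let the columns be matched in pairs, and allow only swaps within a pair, separately in each row. If one percent of the elevated columns are matched to ordinary columns, the test still attains $\theta_c$. This is so even though at least 99 percent of the elevated entries stay inside $S$ under every permutation.

## 4 Power-preserving groups

### 4.1 A necessary and sufficient condition

We now let the defect be of any order. In this section
$$\mathbf X=\mathbf Z+\theta\mathbf 1_S,$$
where $\mathbf Z$ has independent standard normal entries and $S$ is independent and uniform on $\mathbb S_{m,n}$. Power is thus averaged over locations. Besides (3), we assume
$$m\asymp n,\qquad \log(M/m)\asymp\log(N/n)\asymp\ell:=\log(MN),\tag{5}$$
and
$$(M,m)=(N,n)\quad\text{or}\quad \liminf\big(|\log(M/N)|+|\log(m/n)|\big)>0.\tag{6}$$
Condition (6) excludes the case in which transposition is almost, but not exactly, a symmetry.

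**Definition 2.** A *symmetry* is a permutation of the cells induced by permuting the rows and the columns, possibly followed by transposition when $(M,m)=(N,n)$. For a permutation $\pi$, fix a symmetry that agrees with $\pi$ on as many cells as possible. Let $R_\pi$ be the set of cells on which the two disagree.

**Definition 3.** A statistic $p(\mathbf X)\in[0,1]$ is a *$G$-valid $p$-value* if $\mathbb P(p\le\alpha)\le\alpha$ for all $\alpha$ under every $G$-invariant law.

This class contains the $G$-permutation $p$-value of any statistic, and all Bonferroni combinations of such $p$-values.

**Theorem 4.** *Assume (3), (5), (6) and $\liminf\theta/\theta_c>1$. Let $G$ be any group of permutations of the cells, and let $\pi$ be uniform on $G$ and independent of $(S,\mathbf Z)$. The following are equivalent, with all limits in probability.*

- *(a) $\mathfrak P^G_{m,n}(\mathbf X)\to0$.*
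- *(b) Some $G$-valid $p$-value, which may depend on $m$, $n$ and $\theta$, tends to $0$.*
- *(c) $\theta^2D(\pi S)\to\infty$.*

*If $\theta=O(\theta_c)$, they are also equivalent to*

- *(d) $\theta^2|S\cap R_\pi|\to\infty$.*

Call $G$ *power-preserving* if $\theta_c^2D(\pi S)\to\infty$ in probability. For such a group, the scan $p$-value tends to zero at $\theta=C\theta_c$ for every constant $C>1$. For any other group, no $G$-valid $p$-value does so, however large $C$ is. Hence no group raises the threshold by a finite factor greater than one.

If $\theta_cmn/\sqrt{MN}\to0$, no group can lower the threshold either. Indeed, the lower bound in Theorem 1 passes to a uniform location by averaging a test over row and column permutations. In that regime, Theorem 4 determines the detection boundary of every group.

### 4.2 Test power when few entries move

Moving many entries is not sufficient, since the group of symmetries moves every cell and has defect zero. A well-chosen group, however, needs to move very few.

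**Corollary 2.** *Assume (3), (5) and (6).*

1. *If $G$ is power-preserving, the number $r$ of cells moved by at least one of its elements satisfies $r\Lambda/(MN)\to\infty$.*
2. *Let $r\Lambda/(MN)\to\infty$ and $r=o(MN)$. Let $U$ be a set of $r$ cells with $O(r/M)$ in each row and $O(r/N)$ in each column. Then the group of all permutations of $U$ is power-preserving.*

A random set of $r$ cells meets the requirement on $U$ with high probability, because $r/(M\vee N)\gg\ell$. For a $\sqrt N\times\sqrt N$ submatrix of an $N\times N$ matrix, the critical number is of order $N^{3/2}/\log N$, out of $N^2$ entries.

A vanishing fraction also suffices when the size is unknown.

**Theorem 5.** *In the setting of Theorem 4, let $\theta=O(\theta_c)$ and $\mathcal N=[M]\times[N]$. Suppose that $MN\,\mathbb P_\pi(|R_\pi|<\epsilon_0 MN)\to0$ for some sequence $\epsilon_0\gg\sqrt{\ell/n}$. Then $\mathfrak P^G_{\mathcal N}(\mathbf X)\to0$ in probability.*

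Theorems 3 and 5 give sufficient conditions only. We do not determine the exact condition for the Bonferroni test.

## 5 Technical proofs

Write $T=\mathrm{scan}_{m,n}$. The letters $c,C$ denote positive constants that may change between occurrences, and inequalities are asserted for large dimensions.

We use Hoeffding's inequality, which remains valid for sampling without replacement (Hoeffding, 1963, Theorem 4). For a $K$-Lipschitz function $f$ of a standard normal vector, we use $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ and $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-t^2/(2K^2)}$ (Boucheron, Lugosi and Massart, 2013).

We also use a bound for a uniform rectangle $S$. Suppose $F(S)$ changes by at most $n$ when one row of $S$ is replaced, and by at most $m$ when one column is replaced. Revealing the rows and columns one at a time, Azuma's inequality gives
$$\mathbb P(|F-\mathbb EF|\ge tmn)\le2\exp\Big(-\frac{t^2mn}{2(m+n)}\Big).\tag{7}$$

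The first lemma explains why no constant factor is lost. To first order, a rectangle gains from the noise only on its cells outside any prescribed set of $mn$ cells.

**Lemma 1.** *Assume (3). Let $\mathbf Z$ have independent entries with $\log\mathbb Ee^{tZ_{ij}}\le(1+o(1))t^2/2$, uniformly in $i,j$ and $0\le t\le\theta_c$. For each fixed set $W$ of at most $mn$ cells, with probability at least $1-2e^{-(m+n)}$,*
$$\mathbf Z(S')\le\theta_c|S'\setminus W|+o(\theta_cmn)\qquad\text{for all }S'\in\mathbb S_{m,n}.$$
*The error term depends only on the dimensions and on the $o(1)$ in the hypothesis.*

*Proof.* Put $\eta=((m+n)/\Lambda)^{1/3}\to0$. Let $I^+$ be the set of rows containing more than $\eta n$ cells of $W$, and $J^+$ the set of columns containing more than $\eta m$. Let $K=I^+\times J^+$. Since $|I^+|+|J^+|\le(m+n)/\eta=\eta^2\Lambda$, there are at most $e^{\eta^2\Lambda}$ sets of the form $S'\cap K$.

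For each such set, Chernoff's bound at $t=\eta\theta_c$ gives
$$\mathbb P\big(\mathbf Z(S'\cap K)>2\eta\theta_cmn\big)\le e^{-2\eta^2\Lambda}.$$
The union of these events has probability at most $e^{-\eta^2\Lambda}\le e^{-(m+n)}$.

Now consider the rectangles $S'$ with $a$ rows outside $I^+$ and $b$ columns outside $J^+$. They all have the same value of $y=|S'\setminus K|$, and $y\ge\max(an,bm)$. Since $\log\binom Ma\le a\log(M/m)+m$, and similarly for columns, their number is at most
$$\exp\Big(\frac{y\Lambda}{mn}+m+n+\eta^2\Lambda\Big)=\exp\big(y\theta_c^2/2+o(\Lambda)\big).$$
Chernoff's bound at $t=\theta_c$ gives
$$\mathbb P\big(\mathbf Z(S'\setminus K)>\theta_cy+\zeta\theta_cmn\big)\le\exp\big(-y\theta_c^2/2-2\zeta\Lambda+o(\Lambda)\big).$$
If $\zeta\to0$ slowly enough, the sum over these $S'$ and over all $(a,b)$ is at most $e^{-(m+n)}$.

Finally, $S'\setminus K$ contains at most $\eta(an+bm)\le2\eta mn$ cells of $W$. Hence $y\le|S'\setminus W|+2\eta mn$, and adding the two bounds proves the lemma. ∎

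### 5.1 Proof of Theorem 3 and Corollary 1

The set $\mathcal N$ contains a size $(m',n')$ with $m\le m'\sim m$ and $n\le n'\sim n$. For the net, round $m$ and $n$ upward. Put $T'=\mathrm{scan}_{m',n'}$, and fix $S^+\in\mathbb S_{m',n'}$ containing $S$.

Choose a constant $\kappa>0$ with $\theta_0:=(1+\kappa)\theta_c\le\theta_\ddagger$. By stochastic monotonicity we can couple $\mathbf X$ with a matrix $\mathbf Y\le\mathbf X$ that has independent entries, has law $f_{\theta_0}$ on $S$, and equals $\mathbf X$ off $S$.

Put $\Sigma=\mathbf X(S)-\mathbf Y(S)$. Then $T'(\mathbf X)\ge\mathbf Y(S^+)+\Sigma$ and $T'(\pi\mathbf X)\le T'(\pi\mathbf Y)+\Sigma$, so
$$T'(\mathbf X)-T'(\pi\mathbf X)\ge\mathbf Y(S^+)-T'(\pi\mathbf Y).\tag{8}$$

By dominated convergence, $\psi''(t)\to1$ and $\psi'(t)\sim t$ as $t\downarrow0$. Chebyshev's inequality therefore gives
$$\mathbf Y(S^+)=(1+\kappa+o_P(1))\theta_cmn.\tag{9}$$

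Fix $\pi$ with $D(\pi S)\ge\delta mn$. The centered entries of $\pi\mathbf Y$ have log moment generating function $\psi(t)$ or $\psi(\theta_0+t)-\psi(\theta_0)-t\psi'(\theta_0)$. Thus Lemma 1 applies with $W=\pi S$ at size $(m',n')$, whose threshold is $(1+o(1))\theta_c$.

Every $S'\in\mathbb S_{m',n'}$ satisfies $|S'\cap W|\le(1-\delta+o(1))mn$. So, with probability at least $1-2e^{-(m+n)}$,
$$T'(\pi\mathbf Y)\le\max_{S'}\big(\theta_c|S'\setminus W|+\theta_0|S'\cap W|\big)+o(\theta_cmn)\le(1+\kappa-\kappa\delta+o(1))\theta_cmn.\tag{10}$$

By (8) and (9), with probability tending to one,
$$\mathfrak P^G_{m',n'}(\mathbf X)\le\mathbb P_\pi\big(D(\pi S)<\delta mn\big)+\mathbb P_\pi\big(D(\pi S)\ge\delta mn\text{ and (10) fails}\big).$$
The last term has expectation at most $2e^{-(m+n)}=o(1/(MN))$. This proves Theorem 3.

For Corollary 1, fix $S'\in\mathbb S_{m,n}$. It has $y\ge\delta mn$ cells in unsaturated strata. The number of these covered by $\pi S$ is a sum of independent hypergeometric variables with total mean at most $y/2$. By Hoeffding's inequality it exceeds $3y/4$ with probability at most $e^{-y/8}$.

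Since $\log|\mathbb S_{m,n}|\le\Lambda+m+n=o(mn)$, a union bound gives $\mathbb P_\pi(D(\pi S)<\delta mn/4)\le e^{-cmn}$. Theorem 3 now applies. ∎

### 5.2 Three lemmas for the normal model

From here on we work in the setting of Section 4. The rectangle maximizing the scan of a normal matrix is almost surely unique.

**Lemma 2.** *For every $\kappa>0$ there is $\gamma>0$ such that, for each fixed $S_0\in\mathbb S_{m,n}$, with probability at least $1-6e^{-\gamma\ell}$,*
$$\mathbf Z(S')-\mathbf Z(S_0)\le(1+\kappa)\theta_c|S'\setminus S_0|$$
*for all $S'\in\mathbb S_{m,n}$ with $|S'\setminus S_0|\ge e^{-\gamma\ell}mn$.*

*Proof.* Let $S'$ be obtained from $S_0$ by replacing $a$ rows and $b$ columns. Put $x=|S'\setminus S_0|$ and $z=x/(mn)$, so that $z\ge\max(a/m,b/n)$. Suppose $z\ge e^{-\gamma\ell}$, and put $h=(m+n)z(1+\gamma\ell)$.

Since $t\log(e/t)$ increases on $(0,1]$,
$$\binom ma\binom nb\le e^h,\qquad\binom Ma\binom Nb\le e^{z\Lambda+h}.$$
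Hence, with probability at least $1-2e^{-h}$, all such $S'$ satisfy
$$\mathbf Z(S'\setminus S_0)\le\sqrt{2x(z\Lambda+3h)},\qquad-\mathbf Z(S_0\setminus S')\le\sqrt{4xh}.$$

By (5), $h\le C\gamma z\Lambda$ with $C$ independent of $\gamma$. Also $2xz\Lambda=\theta_c^2x^2$. For small $\gamma$, the two bounds therefore sum to at most $(1+\kappa)\theta_cx$. Finally $h\ge(a+b)\gamma\ell$, so the failure probabilities sum over $(a,b)\ne(0,0)$ to at most $6e^{-\gamma\ell}$. ∎

**Lemma 3.** *Let $A$ be a fixed matrix with rows $A_i$, and let $\hat I\times\hat J$ maximize the scan of $\mathbf Z+\theta A$. For any two rows $i,k$,*
$$\mathbb P(i\in\hat I)\le\mathbb P(k\in\hat I)^{1/2}\exp\big(\theta^2\|A_i-A_k\|^2\big).$$
*The same holds with $\notin$ in place of $\in$, and for columns.*

*Proof.* The left side is the probability of $k\in\hat I$ after rows $i$ and $k$ of $A$ are exchanged. The likelihood ratio of the exchanged model to the original one has second moment $\exp(2\theta^2\|A_i-A_k\|^2)$. Apply the Cauchy–Schwarz inequality. ∎

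The third lemma is a stability version of the classical fact that a bijection of a grid preserving collinearity is induced by permuting its lines.

**Lemma 4.** *Let $\pi$ be a deterministic sequence of permutations. If $\mathbb ED(\pi S)=o(mn)$, then $|R_\pi|=o(MN)$.*

*Proof.* A *line* is a row or a column, and two distinct cells are *collinear* if they share a line. By comparison with its nearest rectangle, $\pi S$ contains at least $(mn-2D(\pi S))(m+n-2)$ ordered collinear pairs.

A given non-collinear pair lies in $S$ with probability at most $(mn/(MN))^2$. The expected number of collinear pairs in $\pi S$ with non-collinear preimages is therefore at most
$$MN(M+N)\Big(\frac{mn}{MN}\Big)^2=o\big(mn(m+n)\big).$$
The expected number with collinear preimages is $mn[(n-1)\alpha+(m-1)\beta]$. Here $\alpha$ and $\beta$ are the fractions of same-row and same-column pairs whose images are collinear. Since $m\asymp n$, we get $\alpha,\beta\to1$.

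Consider a large set of cells in which almost all pairs are collinear. Some cell is collinear with almost all the others, so the set lies almost entirely in the row and the column of that cell. Pairs taken from these two different lines are not collinear, so one of the lines contains almost the whole set.

It follows that there are lines $L_i$ and $L'_j$ such that $\pi(i,j)\in L_i\cap L'_j$ for all but $o(MN)$ cells. Call these cells good.

Suppose a line $L$ occurs $a_L$ times among the $L_i$ and $b_L$ times among the $L'_j$. As $\pi$ is injective, the number of good cells with $L_i=L'_j$ is at most
$$\sum_L\min(a_Lb_L,M\vee N)\le\sqrt{M\vee N}\sum_L\sqrt{a_Lb_L}\le\sqrt{MN(M\vee N)}=o(MN).$$
So for almost all $(i,j)$, one of $L_i,L'_j$ is a row and the other is a column. Along a subsequence, either almost all $L_i$ are rows and almost all $L'_j$ are columns, or the reverse holds.

In the first case, $\pi(i,j)=(p(i),q(j))$ on almost all cells, for some maps $p,q$. By injectivity of $\pi$, their ranges have sizes $(1-o(1))M$ and $(1-o(1))N$. They can therefore be made bijective by changing a vanishing fraction of their values, which gives $|R_\pi|=o(MN)$.

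In the second case, $\pi(i,j)=(q(j),p(i))$ on almost all cells. Both ranges have size at most $M\wedge N$, so $M\sim N$. On average, all but $o(mn)$ cells of $\pi S$ lie in a rectangle with $n$ rows and $m$ columns. Such a rectangle meets each member of $\mathbb S_{m,n}$ in at most $(m\wedge n)^2$ cells, so the hypothesis forces $m\sim n$. By (6), transposition is then a symmetry, and we finish as in the first case. ∎

### 5.3 Proof of Theorem 4

Clearly (a) implies (b). Since symmetries preserve $\mathbb S_{m,n}$, we have $D(\pi S)\le|S\cap R_\pi|$, so (c) implies (d). By passing to subsequences, it remains to prove three statements:

- (b) implies (c);
- (c) implies (a) when $\theta/\theta_c\to\infty$;
- (d) implies (a) when $\theta=O(\theta_c)$.

We write
$$W=\pi S,\qquad\mathbf Z'=\pi\mathbf Z,\qquad\Delta=T(\mathbf X)-T(\pi\mathbf X).$$
Given $(\pi,S)$, the matrix $\mathbf Z'$ is standard normal and $\pi\mathbf X=\mathbf Z'+\theta\mathbf 1_W$. Statement (a) is equivalent to $\mathbb P(\Delta\le0)\to0$.

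#### 5.3.1 Necessity

Let $Q_U$ denote the law of $\mathbf Z+\theta\mathbf 1_U$. Under (b), choose $\alpha\to0$ so slowly that the event $E=\{p\le\alpha\}$ satisfies $\mathbb EQ_S(E^c)\to0$. The law of $\pi\mathbf X$ is $G$-invariant, so $\mathbb EQ_{\pi S}(E)\le\alpha$.

Fix $L>0$. When $\theta^2D(\pi S)\le L$, let $S^\pi$ be a rectangle nearest to $\pi S$. The means of $Q_{\pi S}$ and $Q_{S^\pi}$ are at distance at most $\sqrt{2L}$. By the Neyman–Pearson lemma,
$$Q_{\pi S}(E)+Q_{S^\pi}(E^c)\ge2\Phi(-\sqrt{L/2}),$$
where $\Phi$ is the standard normal distribution function.

For each $\pi$, the map $S\mapsto S^\pi$ is injective where it is defined. Indeed, $S_1^\pi=S_2^\pi$ gives $|S_1\setminus S_2|\le2L/\theta^2<m\wedge n$, which forces $S_1=S_2$. Averaging over $(\pi,S)$ therefore yields
$$2\Phi(-\sqrt{L/2})\;\mathbb P\big(\theta^2D(\pi S)\le L\big)\le\alpha+\mathbb EQ_S(E^c)\to0.$$
This is (c).

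#### 5.3.2 Strong signals

Let $\theta/\theta_c\to\infty$, so that $\theta^2(m\wedge n)/\ell\to\infty$. Condition on $(\pi,S)$, and let $S_0$ be a rectangle nearest to $W$.

At most $e^{2(a+b)\ell}$ rectangles $S'$ arise from $S_0$ by replacing $a$ rows and $b$ columns. Each has $x=|S'\setminus S_0|\ge(a+b)(m\wedge n)/2$, and
$$\mathbb P\big(\mathbf Z'(S')-\mathbf Z'(S_0)>\theta x/4\big)\le e^{-\theta^2x/64}.$$
With probability tending to one, none of these events occurs.

Since $x\le|S'\setminus W|+D(W)\le2|S'\setminus W|$, we then have
$$T(\pi\mathbf X)\le\mathbf Z'(S_0)+\theta mn-\theta D(W)/2.$$
Also $T(\mathbf X)\ge\mathbf Z'(W)+\theta mn$. Thus $\Delta\ge\theta D(W)/2+\mathbf Z'(W)-\mathbf Z'(S_0)$. The last difference is centered normal with variance $2D(W)$, so (c) implies (a).

#### 5.3.3 Signals of critical order

Now let $\theta=O(\theta_c)$, so that $\theta^2n\asymp\ell$. Take a deterministic sequence of permutations $\pi$, and put
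$$R=R_\pi,\qquad\epsilon=\frac{|R|}{MN},\qquad d=|S\cap R|,\qquad\bar d=\mathbb Ed=\epsilon mn.$$
We show that for every sequence $L\to\infty$,
$$\mathbb P(\Delta\le0,\ \theta^2d\ge L)\to0.\tag{11}$$
Because the sequence of permutations is arbitrary, (11) then holds uniformly in $\pi$, and (d) implies (a). Passing to a subsequence, we may assume that $\epsilon$ is bounded away from zero or tends to zero.

If $\epsilon$ is bounded away from zero, Lemma 4 and (7) give a constant $\delta>0$ with $\mathbb P(D(W)\ge\delta mn)\to1$. By (8)–(10) at the true size,
$$\mathbb P(\Delta\ge c\theta mn)\to1.\tag{12}$$

Assume from now on that $\epsilon\to0$. Composing $\pi$ with a symmetry does not change $T(\pi\mathbf X)$. We may therefore take the identity to be its nearest symmetry, so that $R$ is the set of cells that $\pi$ moves.

Here the loss of signal, of order $\theta d$, can be much smaller than the standard deviation $\sqrt{mn}$ of a rectangle sum. We therefore compare the two scans directly. The plan is to bound the permuted scan by an average of scans whose signals are slightly weakened rectangles.

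Choose $\kappa>0$ with $\theta\ge(1+2\kappa)\theta_c$, and take $\gamma$ from Lemma 2. Then choose constants $\lambda,\eta>0$ so small that
$$(1+\kappa)\theta_c\le(1-3\lambda)\theta,\qquad2\lambda^2\theta^2(m\vee n)\le\gamma\ell/4,\tag{13}$$
$$\Big(\frac mM+\frac nN\Big)^{1/2}e^{2\eta\theta^2(m\vee n)}\to0.\tag{14}$$
This is possible by (5).

**Step 0: typical locations.** Write $S=I\times J$. Let $(i,j)\in S\cap R$ have image $(i',j')$. Call this cell *exceptional* if one of the following holds:

- (E1) $i'\in I\setminus\{i\}$ or $j'\in J\setminus\{j\}$;
- (E2) $j'=j$, and $(i',t)\in\pi(I\times\{t\})$ for more than $3n/4$ columns $t\in J$;
- (E3) the analogue of (E2), with rows and columns interchanged.

Condition on $(i,j)\in S$. Then (E1) has probability at most $m/M+n/N$.

For (E2), let $\xi$ be the fraction of columns $t\in[N]$ with $\pi(i,t)=(i',t)$. In rows $i$ and $i'$, the identity agrees with $\pi$ on at most $2(1-\xi)N$ cells. The exchange of these two rows agrees with $\pi$ on at least $\xi N$ cells there. Since the identity is a nearest symmetry, $\xi\le2/3$. By Hoeffding's inequality, $J$ contains more than $0.7n$ such columns with probability at most $e^{-cn}$.

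Any other column $t$ counts in (E2) only if $t\in J$ and a specified row other than $i$ lies in $I$. The expected number of these columns is at most $nm/M$. By Markov's inequality, (E2) thus has probability at most $e^{-cn}+20m/M$. Condition (E3) is handled in the same way. So the number $d_{\rm ex}$ of exceptional cells satisfies $\mathbb Ed_{\rm ex}\le e^{-c\ell}\bar d$.

Let $\hat S_0$ maximize the scan of $\mathbf X$, and put
$$v=\mathbb E\big[\,|R\cap(\hat S_0\setminus S)|\ \big|\ S\,\big].$$
Lemma 2 gives $\mathbb E|\hat S_0\setminus S|\le7e^{-\gamma\ell}mn$. By row and column symmetry, every cell is equally likely to lie in $\hat S_0\setminus S$. Hence $\mathbb Ev\le7e^{-\gamma\ell}\bar d$.

The events that two non-collinear cells lie in $S$ are negatively correlated, so
$$\operatorname{Var}d\le(m+n)\bar d.\tag{15}$$
If $\theta^2d\ge1$ and $\bar d>\ell^2d$, then $\bar d\ge cn\ell$ and $d<\bar d/2$. By (15) and Chebyshev's inequality, this has probability $O(1/\ell)$.

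Now apply Markov's inequality to $d$, $d_{\rm ex}$ and $v$. Outside a set of locations of probability $o(1)$, the event $\theta^2d\ge L$ implies, uniformly in $S$,
$$\theta^2d\to\infty,\qquad d=o(mn),\qquad d_{\rm ex}+v=o(d).\tag{16}$$
Fix such an $S$. In Steps 1–4, probabilities and expectations refer to $\mathbf Z$ alone.

**Step 1: removing scattered signal.** Let $\hat S=\hat I\times\hat J$ maximize the scan of $\pi\mathbf X$, and put $x=|\hat S\setminus S|$. We have $|\hat S\cap W|-|S\cap W|\le2d-x$. On the event of Lemma 2 for $\mathbf Z'$ and $S$, optimality of $\hat S$ and (13) give either $x<e^{-\gamma\ell}mn$ or $3\lambda x\le2d$. Hence
$$\mathbb E|I\setminus\hat I|=o(m),\qquad\mathbb E|J\setminus\hat J|=o(n).\tag{17}$$

Call a row outside $I$ *heavy* if it contains more than $\eta n$ cells of $W$, and *light* otherwise. Define heavy and light columns outside $J$ in the same way, with threshold $\eta m$. There are at most $d/(\eta n)$ heavy rows and $d/(\eta m)$ heavy columns.

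At least $M/2$ rows are light, so one of them belongs to $\hat I$ with probability at most $2m/M$. Any two light rows of $\mathbf 1_W$ are at squared distance at most $2\eta n$. By Lemma 3 and (14), every light row belongs to $\hat I$ with probability $o(1)$, uniformly. The same is true of light columns.

Let $V$ be the set of non-exceptional cells of $S\cap R$ that move within their column to a heavy row. Let $H$ be the set of those that move within their row to a heavy column. Define
$$W'=(S\setminus R)\cup\pi(V\cup H)\subset W.$$
Each row contains at most $n$ cells of $W'$, and each column at most $m$.

A cell of $W\setminus W'$ is the image of an exceptional cell, or lies in a light line, or lies in both a heavy row and a heavy column. Therefore
$$\mathbb E|\hat S\cap(W\setminus W')|\le d_{\rm ex}+o(d)+\frac{d^2}{\eta^2mn}=o(d).\tag{18}$$

**Step 2: comparison with an average of rectangles.** For $(i,j)\in S$, let $\rho(i,j)$ be the row of $\pi(i,j)$ if $(i,j)\in V$, and $i$ otherwise. Let $\sigma(i,j)$ be the column of $\pi(i,j)$ if $(i,j)\in H$, and $j$ otherwise. For $(s,t)\in S$, put
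$$I_t=\{\rho(i,t):i\in I\},\qquad J_s=\{\sigma(s,j):j\in J\},\qquad S_{st}=I_t\times J_s.$$
Since $\pi$ is injective and heavy lines avoid $S$, we have $S_{st}\in\mathbb S_{m,n}$. These rectangles do not depend on $\mathbf Z$.

Write $\langle\cdot\rangle$ for the average over $(s,t)\in S$. Then
$$\langle|S_{st}\setminus S|\rangle\le\big\langle n|I_t\setminus I|+m|J_s\setminus J|\big\rangle=|V|+|H|\le d.\tag{19}$$

Put $m_0=|I\cap\hat I|$ and $n_0=|J\cap\hat J|$, and define
$$u=\sum_{(i,j)\in V}\big(1\{\rho(i,j)\in\hat I\}-1\{i\in\hat I\}\big),\qquad w=\sum_{(i,j)\in H}\big(1\{\sigma(i,j)\in\hat J\}-1\{j\in\hat J\}\big).$$
Let $\tau=(1-m_0/m)+(1-n_0/n)$, so that $\mathbb E\tau\to0$ by (17). As $|u|+|w|\le d$,
$$\langle|\hat S\cap S_{st}|\rangle=\Big(m_0+\frac un\Big)\Big(n_0+\frac wm\Big)\ge m_0n_0+u+w-d\tau-\frac{d^2}{mn}.$$

On the other hand,
$$|\hat S\cap W'|\le|\hat S\cap S|+\sum_{\omega\in V\cup H}\big(1\{\pi\omega\in\hat S\}-1\{\omega\in\hat S\}\big).$$
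The sum over $V$ equals $u$ with the terms having $j\notin\hat J$ omitted. Each column contains at most $d/(\eta n)$ cells of $V$, because their images lie in distinct heavy rows. The same reasoning applies to $H$, so
$$|\hat S\cap W'|\le m_0n_0+u+w+d\tau/\eta.$$

Below, $\mathcal E$ denotes a nonnegative random variable with $\mathbb E\mathcal E=o(d)$, not necessarily the same at each occurrence. We have shown that $|\hat S\cap W'|\le\langle|\hat S\cap S_{st}|\rangle+\mathcal E$. Set
$$A_{st}=(1-\lambda)\mathbf 1_{S_{st}}+\lambda\mathbf 1_{W'}.$$
With (18) this gives $|\hat S\cap W|\le\langle A_{st}(\hat S)\rangle+\mathcal E$. Consequently
$$T(\pi\mathbf X)=\mathbf Z'(\hat S)+\theta|\hat S\cap W|\le\big\langle T(\mathbf Z'+\theta A_{st})\big\rangle+\theta\mathcal E.\tag{20}$$

**Step 3: the loss from weakening a rectangle.** Fix $(s,t)$. Write $S'=S_{st}$ and $A=A_{st}$, and let $\tilde S$ maximize the scan of $\mathbf Z'+\theta A$.

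The entries of $A$ are at least $1-\lambda$ on $S'$ and at most $\lambda$ elsewhere. Thus $A(S')-A(\tilde S)\ge(1-2\lambda)|\tilde S\setminus S'|$. Lemma 2 and (13) then give $\mathbb E|\tilde S\setminus S'|\le7e^{-\gamma\ell}mn$.

Call a row misclassified if it is a row of exactly one of $S'$ and $\tilde S$. By averaging, some row inside $I_t$ and some row outside $I_t$ are each misclassified with probability at most $7e^{-\gamma\ell}$. Two rows of $A$ that are both inside $I_t$, or both outside, are at squared distance at most $2\lambda^2n$.

By Lemma 3 and (13), every row is therefore misclassified with probability at most $\sqrt7e^{-\gamma\ell/4}$. The same holds for columns. So each cell lies in $\tilde S\triangle S'$ with probability $o(1)$, uniformly in the cell and in $(s,t)$.

Now
$$\begin{aligned}T(\mathbf Z'+\theta A)&=\mathbf Z'(\tilde S)+\theta|\tilde S\cap S'|-\lambda\theta\big(|\tilde S\cap S'|-|\tilde S\cap W'|\big)\\&\le T(\mathbf Z'+\theta\mathbf 1_{S'})-\lambda\theta|S'\setminus W'|+\lambda\theta\,|(S'\triangle W')\cap(\tilde S\triangle S')|.\end{aligned}$$
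By (19), $\langle|S_{st}\triangle W'|\rangle\le4d$. The average of the last term is thus of the form $\theta\mathcal E$.

The cells of $V\cup H$ satisfy neither (E2) nor (E3). Each of their images therefore lies in $S_{st}$ for at most three quarters of the pairs $(s,t)$. It follows that $\langle|S_{st}\cap W'|\rangle\le mn-d+3d/4$, that is, $\langle|S_{st}\setminus W'|\rangle\ge d/4$. Substituting in (20),
$$T(\pi\mathbf X)\le\big\langle T(\mathbf Z'+\theta\mathbf 1_{S_{st}})\big\rangle-\lambda\theta d/4+\theta\mathcal E.\tag{21}$$

**Step 4: the effect of moving the noise.** Let $g$ be a symmetry that exchanges the rows of $I_t\setminus I$ with those of $I\setminus I_t$, and the columns of $J_s\setminus J$ with those of $J\setminus J_s$, and moves no other row or column. Then $gS_{st}=S$. With $F(z)=T(z+\theta\mathbf 1_S)$, we have
$$T(\mathbf X)=F(\mathbf Z),\qquad T(\mathbf Z'+\theta\mathbf 1_{S_{st}})=F(g\pi\mathbf Z).$$

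Let $U$ be the union of $R$ and the exchanged lines. The matrices $\mathbf Z$ and $g\pi\mathbf Z$ agree off $U$, and they have the same conditional law given the entries off $U$. The gradient of $F$ at $\mathbf Z$ is $\mathbf 1_{\hat S_0}$ almost surely. Applying the Gaussian variance bound conditionally on the entries off $U$ gives
$$\mathbb E|F(\mathbf Z)-F(g\pi\mathbf Z)|\le2\big(\mathbb E|\hat S_0\cap U|\big)^{1/2}\le2\big(d+v+2n|I_t\setminus I|+2m|J_s\setminus J|\big)^{1/2}.$$
By (16), (19) and Jensen's inequality, the average of the right side is at most $4\sqrt d$, which is $o(\theta d)$.

Together with (21), this yields $\Delta\ge\lambda\theta d/4-\theta\mathcal E$. By Markov's inequality,
$$\mathbb P(\Delta\ge\lambda\theta d/8\mid S)\to1\tag{22}$$
uniformly over the locations in (16). This proves (11) and completes the proof of Theorem 4. ∎

### 5.4 Proof of Corollary 2

Suppose $G$ moves only cells in a set $U$ of size $r$. Then $D(\pi S)\le|S\cap U|$, so
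$$\theta_c^2\,\mathbb ED(\pi S)\le\frac{2\Lambda r}{MN}.$$
This gives the first part.

For the second part, let $\pi$ permute $U$. A row and column permutation that moves $a$ rows and $b$ columns moves at least $(aN+bM)/2$ cells, and only $o(aN+bM)$ of them lie in $U$. A symmetry involving transposition fixes at most $N$ cells. Hence the identity is the unique symmetry nearest to $\pi$, and $R_\pi$ is $U$ with the fixed points of $\pi$ removed. A uniform $\pi$ has one fixed point in $U$ on average.

Put $\mu=\mathbb E|S\cap U|=rmn/(MN)$. By hypothesis $\theta_c^2\mu\to\infty$, and so $\mu\to\infty$. Among distinct cells, only collinear pairs contribute positively to the variance. Thus
$$\operatorname{Var}|S\cap U|\le\mu\big(1+O(\mu/m+\mu/n)\big)=o(\mu^2).$$
Hence $\theta_c^2|S\cap R_\pi|\to\infty$ in probability. The equivalence of (c) and (d) at $\theta=2\theta_c$ finishes the proof. ∎

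### 5.5 Proof of Theorem 5

Take any deterministic sequence $\pi$ with $\epsilon=|R_\pi|/(MN)\ge\epsilon_0$. It suffices to show that $\mathbb P(\Delta\le0)=o(1/(MN))$, since then $MN\,\mathbb E\,\mathfrak P^G_{m,n}(\mathbf X)\to0$.

Here $\bar d\gg n$, so (15) gives $d/\bar d\to1$ in probability, and $\theta^2d\to\infty$. Passing to a subsequence and using (12) or (22), we obtain $\mathbb P(\Delta\ge c\,\epsilon\theta mn)\to1$.

Given $S$, the variable $\Delta$ is a $2\sqrt{mn}$-Lipschitz function of $\mathbf Z$. Moreover, (7) applies to $\mathbb E[\Delta\mid S]/(2\theta)$. Combining the two concentration bounds,
$$\mathbb P\big(|\Delta-\mathbb E\Delta|\ge t\theta mn\big)\le4e^{-ct^2n}\qquad\text{for all }t>0.$$
As $\epsilon^2n\to\infty$, this forces $\mathbb E\Delta\ge c\,\epsilon\theta mn$. A second application gives $\mathbb P(\Delta\le0)\le4e^{-c\epsilon^2n}$, which is $o(1/(MN))$ because $\epsilon^2n\gg\ell$. ∎
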